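# The Cost of Keeping Disclosure-Robust Explanations Stable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust core is a part of a record that fixes a classifier's verdict however the rest of the record is disclosed. It does not fix the explanation: midway through the disclosures, an auditor may cite a different core. We ask what it costs to choose cores *stably*, so that this never happens. Suppose accepted records have cores of at most $p$ fields and rejected records have cores of at most $q$ fields. On records of $m$ fields, an optimal randomized stable explainer cites $\Theta(pq\log m)$ fields in expectation in the worst case, for $q\ge 8$ and $m$ at least a constant times $(pq)^2$. In particular, bounded cores do not give bounded stable explanations, and cores of four fields already suffice for a counterexample. For deterministic priority lists over $n$ fields the tight bound is $\Theta(pq\log n)$, and general deterministic stable explainers can need $\Omega(pq\sqrt{\log n})$ fields. If $N$ cores explain all records, a priority list needs $N^{\Theta(\log N)}$ explanations in the worst case, and every stable explainer can need superpolynomially many.

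## 1 Introduction

When evidence reaches an auditor one field at a time, a reason given early can be defeated later. Li (2026) addresses this with the *robust core*: a subset $X$ of the final record $t$ such that every record between $X$ and $t$ receives the same verdict. Li classifies the complexity of verifying and minimizing a core of one given record.

An auditor, however, also explains the intermediate records. Suppose a loan is finally approved because of the applicant's salary. Earlier, with the salary already on file, the auditor may have cited the collateral, and then withdrawn that reason when a lien appeared. The verdict never moved, and each answer was a smallest robust core of the file at the time. The stated reason changed anyway.

Call a rule for choosing cores *stable* if the explanation of $t$ is also the explanation of every record between it and $t$. Citing the whole record is stable, so the question is quantitative. *If every record has a small robust core, can small cores be chosen stably?*

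For monotone classifiers they can. For defeasible classifiers they cannot, and we determine the loss.

**Contributions.**

- *A tight bound for stability.* Core sizes $p$ and $q$ become $\Theta(pq\log m)$ on records of $m$ fields (Theorem 1). The main work is the lower bound (Theorem 2), which applies to every stable explainer, whatever its running time.
- *A tight bound for priority lists.* Citing the first applicable entry of a fixed list costs $\Theta(pq\log n)$ fields. One classifier has stable explanations of size two, yet every list needs size $\Omega(\log n)$.
- *The number of explanations.* A family of $N$ cores can be replaced by a list of length $N^{O(\log N)}$. This is optimal for lists and nearly optimal for stable explainers (Theorem 3).

## 2 Preliminaries

**Records and cores.** We use Li's model. There is a set $H$ of $n$ *fields*, a *record* is a subset of $H$, and a classifier is a map $A:2^H\to\{0,1\}$ with $A(\emptyset)=0$. Verdict 1 means accepted. A set $X\subseteq t$ is a *robust core* of $t$ if $A$ is constant on $[X,t]=\{s:X\subseteq s\subseteq t\}$.

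For integers $p,q\ge1$, we say $A$ has *radii* $(p,q)$ if every accepted record has a core of size at most $p$ and every rejected record has one of size at most $q$. Logarithms are binary, except for $\ln$.

**Explainers.** A *selector* is a map $\kappa$ on records with $\kappa(t)\subseteq t$.

- It is an *explainer* if $\kappa(t)$ is always a robust core of $t$.
- It is *stable* if $\kappa(s)=\kappa(t)$ whenever $s\in[\kappa(t),t]$.
- It is *ranked* if there is a list of records, including $\emptyset$, such that $\kappa(t)$ is the first entry contained in $t$.

Ranked selectors are stable. A *randomized* stable or ranked explainer is a distribution over such explainers. It is drawn once and then used for all records.

**Example 1 (Two routes to approval).** Approve a record if it contains *salary* without *layoff*, or *collateral* without *lien*. The only one-field core of {salary, collateral, lien} is {salary}. The only one-field core of {salary, collateral, layoff} is {collateral}. A stable explainer cannot use both, since each would have to be its answer on {salary, collateral}.

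**Lemma 1.** *Let $\kappa$ be a stable selector.*

*(a) If $\kappa(t)\subseteq t'$ and $\kappa(t')\subseteq t$, then $\kappa(t)=\kappa(t')$.*

*(b) If $z,P\subseteq H$ are disjoint, then $s\mapsto\kappa(z\cup s)\cap P$ is a stable selector on the subsets of $P$.*

*Proof.* In (a), both sets equal $\kappa(t\cap t')$. In (b), if $\kappa(z\cup s)\cap P\subseteq s'\subseteq s$, then $z\cup s'\in[\kappa(z\cup s),z\cup s]$. ∎

**Catalogues.** A *catalogue* is a family $\mathcal C$ that contains a robust core of every record. Write $\mathcal C_c$ for its members with verdict $c$. With radii $(p,q)$, the *standard catalogue* consists of the accepted records of size at most $p$ and the rejected records of size at most $q$.

For members $f,f'$ with opposite verdicts, $f$ *overrides* $f'$ if $A(f\cup f')=A(f)$. Exactly one of the two overrides the other.

**Grids.** The classifier $\mathrm{Grid}_{p,k}(A)$ has $p$ rows of $k$ copies of $A$, all on disjoint fields. It accepts if every row has an accepting copy. An accepted record has a core made of one accepting copy's core from each row. A rejected record has a core made of the $k$ cores of one failing row. So if $A$ has radii $(1,r)$, the grid has radii $(p,kr)$.

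## 3 The Stable-Explanation Landscape

**Theorem 1 (Cost of stability).** *There is a constant $c_0$ such that the following holds for $p\ge1$, $q\ge8$ and $m,n\ge c_0(pq)^2$. Each cell gives the cost of the best explainer for the worst classifier with radii $(p,q)$.*

| Explainer and cost | Stable | Ranked |
|---|---|---|
| Randomized: largest expected size on a record of at most $m$ fields, with $H$ unrestricted | $\Theta(pq\log m)$ | $\Theta(pq\log m)$ |
| Deterministic: largest size, with $n$ fields in $H$ | $\Omega(pq\sqrt{\log n})$ and $O(pq\log n)$ | $\Theta(pq\log n)$ |

*All implied constants are absolute. The upper bounds hold for all $p,q\ge1$ and $m,n\ge2$. The deterministic ranked lower bound holds already for $q\ge2$.*

We prove the upper bounds first, then the ranked lower bound, and the stable lower bounds last. Both upper bounds use the following lemma.

**Lemma 2.** *(a) Let $u\subseteq t$ and $c\in\{0,1\}$. Suppose every member of $\mathcal C_c$ contained in $t$ is overridden by a member of $\mathcal C_{1-c}$ contained in $u$. Then $u$ is a robust core of $t$.*

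*(b) Suppose a deterministic procedure accesses $t$ only through tests "is $f\subseteq t$?", always halts, and returns the union of the sets that tested positive. Then it computes a ranked selector.*

*Proof.* (a) Suppose some $s\in[u,t]$ has verdict $c$. It has a core $f\in\mathcal C_c$, which is overridden by some $f'\subseteq u$. Then $f\cup f'\in[f,s]$ has verdict $1-c$, a contradiction.

(b) Order the reachable leaves of the procedure's tree, with positive branches before negative ones, and list their outputs. The output at the leaf of $t$ is contained in $t$. The path to any earlier leaf departs from the path of $t$ by answering yes to some $f\not\subseteq t$. Its output is therefore not contained in $t$. ∎

**Upper bound, deterministic.** Start with two pools, $\mathcal C_1$ and $\mathcal C_0$. While both are nonempty, averaging over opposite pairs gives a member $f$ that overrides at least half of the opposite pool. Test whether $f\subseteq t$. If not, delete $f$. If so, *pick* $f$ and delete the members it overrides. When a pool is empty, return the union of the picks.

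By Lemma 2 this is a ranked explainer. It makes at most $1+\log|\mathcal C_0|$ accepted picks and $1+\log|\mathcal C_1|$ rejected picks, and none if a pool starts empty. With the standard catalogue,
$$|\kappa(t)|\le 2pq\log(n+1)+p+q .$$

**Upper bound, randomized.** Use the standard catalogue. For each round, draw independently and in advance a uniform ordering of $\mathcal C$ and a side $c$, with $\Pr[c=1]=q/(p+q)$. Call a member *live* if no earlier pick overrides it. In each round, test the live members of $\mathcal C_c$ in order and pick the first one contained in $t$. If there is none, stop and return the union of the picks.

Fix $t$. Let $a$ and $b$ count the live members of $\mathcal C_1$ and $\mathcal C_0$ contained in $t$. Put
$$\Phi=p\,\mathsf h(b)+q\,\mathsf h(a),\qquad \mathsf h(x)=\sum_{i=1}^x 1/i .$$
This potential is nonnegative and never increases.

Consider a round that starts with $a,b\ge1$. Let $\theta$ be the fraction of the $ab$ opposite pairs in which the accepted member overrides. On side 1 the pick is uniform among $a$ members, so $b$ drops by $\theta b$ in expectation. Since $\mathsf h(b)-\mathsf h(b')\ge(b-b')/b$, the expected drop in $\mathsf h(b)$ is at least $\theta$. Likewise, on side 0 the expected drop in $\mathsf h(a)$ is at least $1-\theta$. So $\Phi$ drops in expectation by at least
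$$\frac{q}{p+q}\,p\theta+\frac{p}{p+q}\,q(1-\theta)=\frac{pq}{p+q}.$$
The expected size of the pick is at most $2pq/(p+q)$. Hence such rounds are finite in expected number, and their picks have expected total size at most twice the initial potential.

Once $b=0$, the procedure stops no later than the next round with side 0. The rounds before that add at most $(q/p)\cdot p=q$ fields in expectation. Symmetrically, once $a=0$, at most $p$ more fields are expected.

Initially $a\le(|t|+1)^p$ and $b\le(|t|+1)^q$, so
$$\mathbb E|\kappa(t)|\le 4pq\ln(|t|+1)+3(p+q).$$
Almost surely the procedure halts on all of the finitely many records. It is then a ranked explainer by Lemma 2.

**Lower bound, ranked.** Call $A$ *$W$-restless* if there is a nonempty family $\mathcal U$ of records, closed under subsets, with the following property: every $u\in\mathcal U$ starts an increasing chain in $\mathcal U$ along which the verdict changes at least $W-|u|$ times.

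**Lemma 3.** *(a) Every ranked explainer of a $W$-restless classifier uses an explanation of size at least $W$.*

*(b) If classifiers $A_i$ on disjoint fields are $W_i$-restless, with $W_i\ge1$, then their conjunction and their disjunction are $\sum_i(W_i-2)$-restless.*

*Proof.* (a) Let $u$ be the first list entry that belongs to $\mathcal U$. Every $t\in\mathcal U$ containing $u$ has $\kappa(t)=u$, and hence $A(t)=A(u)$. Thus $|u|\ge W$.

(b) We treat the conjunction; the disjunction follows by exchanging verdicts. Let $\mathcal U_i'$ consist of the subsets of accepted members of $\mathcal U_i$. It is nonempty because $W_i\ge1$.

Above any $u_i\in\mathcal U_i'$ there is a chain in $\mathcal U_i'$ that begins and ends at accepted records and has at least $W_i-|u_i|-2$ changes. To obtain it, trim the given chain to its first and last accepted records. If it has no accepted record, then $W_i\le|u_i|$, and a single accepted superset of $u_i$ in $\mathcal U_i$ will do.

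Let $\mathcal U$ consist of the unions $\bigcup_i u_i$ with $u_i\in\mathcal U_i'$. From such a union, move every component to the start of its chain, then run the chains one at a time. While one component moves, all others accept, so each of its changes is a change of the conjunction. ∎

Our gadget adapts the bounded time-stamps of Israeli and Li (1993). A string $x\in\mathbb Z_4^d$ *supersedes* a different string $x'$ if $x_i=x_i'+1$ at the first position where they differ. A field is a string together with a colour in $\{0,1\}$. Two distinct fields *clash* if neither string supersedes the other. Clash-free records have two properties.

First, they are linearly ordered. Take three strings of such a record and the first position where they do not all agree. No two symbols there differ by 2, so exactly two adjacent symbols occur. One string therefore supersedes both others or is superseded by both. This excludes directed triangles.

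Second, if such a record has at most $d$ fields, some string supersedes all its strings. We use induction on $d$, the empty record being trivial. If all strings start with $v$, take any string starting with $v+1$. Otherwise the first symbols are some $v$ and $v+1$, and at most $d-1$ strings start with $v+1$. Apply induction to their tails and prefix $v+1$.

Let $S_d(t)$ be the colour of the top field if $t$ is nonempty and clash-free, and 0 otherwise. Explain a record by its first clashing pair in a fixed order of pairs, or by its top field if it has no clash, and put $\kappa(\emptyset)=\emptyset$. This is a stable explainer, and it shows that $S_d$ has radii $(1,2)$.

However, a clash-free record of size at most $d$ can be given a new top field of either colour. So $S_d$ is $(d+1)$-restless. Ranking requires $d+1$ fields here, while stability requires at most two.

Put $k=\lfloor q/2\rfloor$. Then $\mathrm{Grid}_{p,k}(S_d)$ has radii $(p,q)$ and $2pk\,4^d$ fields. By Lemma 3, every ranked explainer needs size at least $p(k(d-1)-2)\ge pk(d-3)$. Take the largest $d$ with $4^d\le\sqrt n$ and pad with irrelevant fields. This gives $\Omega(pq\log n)$.

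**Lower bound, stable.** A stable explainer need not have a first entry, and $S_d$ shows that this freedom matters. A different construction is needed.

**Theorem 2 (Stable lower bound).** *Let $p\ge1$ and $k,\ell\ge2$. There is a classifier with radii $(p,4k)$ on $pk\,2^{9\ell^2+12\ell+1}$ fields, and a distribution on its accepted records of size at most $pk\,2^{6\ell+1}$, under which every stable explainer satisfies*
$$\mathbb E|\kappa(t)|\ge\tfrac3{16}\,p(k-1)(\ell-1).$$

To deduce the remaining bounds of Theorem 1, take $k=\lfloor q/4\rfloor$. For the first row, take the largest $\ell$ with $2^{6\ell+1}\le\sqrt m$. Averaging over the explainer's randomness gives a record with expected explanation size $\Omega(pq\log m)$. For the second row, take the largest $\ell$ with $2^{9\ell^2+12\ell+1}\le\sqrt n$ and pad.

The proof rests on a fact about affine spaces over $\mathbb F_2$. A *$d$-frame* is a tuple $(o;v_1,\dots,v_d)$ of an origin and $d$ directions. Its *flat* is $o+\mathrm{span}(v_1,\dots,v_d)$. A *uniform* frame in an affine space $P$ has independent entries, with the origin uniform in $P$ and each direction uniform in the linear space parallel to $P$.

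**Lemma 4 (Small flats are rarely preferred).** *Let $F$ and $F^+$ be the flats of independent uniform $d$- and $(d+e)$-frames in $P$. For every stable selector $\kappa$ on the subsets of $P$,*
$$\Pr\big[\kappa(F\cup F^+)\text{ is nonempty and disjoint from }F^+\big]\le3\cdot2^{-e/2}.$$

The proof is in Appendix A. The event requires $F$ to be preferred to every small subflat of $F^+$, and those subflats form a good sample from the distribution of $F$ itself.

**The construction.** Put $R=\sum_{j=1}^\ell(6j+1)=3\ell^2+4\ell$. The fields are two disjoint copies of $\mathbb F_2^{3R}$, whose elements we call *supports* and *objections*. A support $x$ *beats* an objection $y$ if $\langle x,y\rangle=1$. Otherwise $y$ beats $x$. Define $G(t)=1$ if and only if

- the beating relation has no directed 4-cycle inside $t$, and
- some support in $t$ beats every objection in $t$.

**Lemma 5.** *$G$ has radii $(1,4)$.*

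*Proof.* In an accepted record, a support that beats every objection is a core. A directed 4-cycle is a core of any record containing it.

Now let $t$ be nonempty, rejected and free of 4-cycles. It contains an objection. For each objection $y\in t$, consider the set of supports in $t$ that $y$ beats. These sets are nested, since two incomparable ones would give a 4-cycle. They cover the supports of $t$, since $t$ is rejected. So a single objection beats every support, and it is a core. ∎

The hard records of $G$ are *towers*. For $j=1,\dots,\ell$, take a $6j$-frame with origin $o_j$. Its vectors have objection type if $j$ is odd and support type if $j$ is even. Choose all $R$ vectors uniformly, subject to two conditions.

- **(T1)** The vectors of each type are linearly independent.
- **(T2)** We have $\langle o_i,o_j\rangle=1$ when $i$ is even, $j$ is odd and $i<j$. Every other inner product between vectors of opposite types is 0.

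Appendix B shows that such choices exist. It also shows that any subcollection of the frames is uniform subject to (T1) and (T2) among its own vectors.

The *layer* $L_j$ is the flat of frame $j$, and the tower is $t=L_1\cup\dots\cup L_\ell$. The layers are disjoint, and $|t|\le2^{6\ell+1}$. By (T2), of two fields of opposite types, the one in the earlier layer beats the other. In particular $t$ has no directed cycle, and
$$G(t)=0,\qquad G(t\setminus L_1)=1,\qquad G\big(t\setminus(L_1\cup L_2)\big)=0. \tag{1}$$
We call $L_1\cup L_2$ the *top* of the tower. The next lemma says that a stable selector that often cites the top must cite many layers.

**Lemma 6 (Propagation).** *For a random tower $t$ and any stable selector $\kappa$,*
$$\mathbb E|\kappa(t)|\ge\frac{\ell-1}{2}\Big(\Pr[\kappa(t)\text{ meets the top}]-\frac18\Big).$$

*Proof.* For $i,g\ge1$ with $i+2g\le\ell$, let $\Gamma(i,g)$ be the event that $\kappa(t)$ meets $L_i$ but none of $L_{i+1},\dots,L_{i+2g}$. We first show that
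$$\Pr[\Gamma(i,g)]\le3\cdot2^{-6g}+2^{-R}. \tag{2}$$

Discard the frames strictly between $i$ and $i+2g$. Condition on the frames with index outside $\{i,\dots,i+2g\}$, and let $z$ be the union of their layers.

Frames $i$ and $i+2g$ have the same type, and no conditioned frame lies between them. So (T2) imposes the same equations on both origins, and the corresponding homogeneous equations on their directions. Let $P$ be the solution set for the origins, viewed as a set of fields of that type. Then $|P|\ge2^{2R}$.

Also $P\cap z=\emptyset$. A field of the same type in an earlier layer has the wrong inner product with $o_{i-1}$. One in a later layer has the wrong inner product with $o_{i+2g+1}$.

The two frames are therefore distributed as independent uniform frames in $P$, conditioned on (T1). Without that conditioning, the $h$-th vector of their type falls in the span of its predecessors with probability at most $2^{h-1}/2^{2R}$. So (T1) fails with probability at most $2^{-R}$, and conditioning on it changes any probability by at most $2^{-R}$.

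On $\Gamma(i,g)$, stability gives $\kappa(z\cup L_i\cup L_{i+2g})=\kappa(t)$. Hence the selector of Lemma 1(b), applied to $L_i\cup L_{i+2g}$, returns a nonempty set disjoint from $L_{i+2g}$. This last event does not involve the discarded frames. Lemma 4 with $e=12g$ now gives (2).

Let $Z$ count the pairs $(i,g)$ for which $\Gamma(i,g)$ occurs. By (2),
$$\mathbb EZ\le(\ell-1)\big(\tfrac1{21}+\ell2^{-R}\big)\le\tfrac{\ell-1}{16}.$$

Suppose $\kappa(t)$ meets the top and meets $w$ layers in all. Each met layer $i$ is followed by a maximal run of $u_i\ge0$ unmet layers, and contributes $\lfloor u_i/2\rfloor$ to $Z$. These layers and runs cover $L_2,\dots,L_\ell$. Therefore
$$\ell-1\le\sum_{i\text{ met}}(1+u_i)\le2w+2Z.$$
In all cases, then, $|\kappa(t)|\ge\frac{\ell-1}2\cdot\mathbf 1[\kappa(t)\text{ meets the top}]-Z$. Take expectations. ∎

By (1), every robust core of a tower meets $L_1$. So every stable explainer of $G$ cites at least $\frac7{16}(\ell-1)=\Omega(\log|t|)$ fields in expectation, although $G$ has radii $(1,4)$. It remains to gain the factor $pk$.

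**Proof of Theorem 2.** Take $\mathrm{Grid}_{p,k}(G)$ and place an independent tower in every cell. In each row, independently choose a uniform column, the *hole*, and remove the first layer of its tower. By (1), the resulting record is accepted. The radii and sizes are as stated.

Fix a row, all towers, and the holes of the other rows. Write $T_i$ for the record whose hole in this row is column $i$. We claim that for $i\ne j$,
$$\kappa(T_i)\text{ meets the top of tower }j\quad\text{or}\quad\kappa(T_j)\text{ meets the top of tower }i. \tag{3}$$
Otherwise $\kappa(T_i)\subseteq T_j$ and $\kappa(T_j)\subseteq T_i$, so the two explanations are equal by Lemma 1(a). Then $\kappa(T_i)$ also misses the second layer of tower $i$. By (1), deleting that layer from $T_i$ makes every cell of the row reject. This gives a rejected record in $[\kappa(T_i),T_i]$, a contradiction.

Now let the towers and the other holes be random. Let $\rho_{ij}$ be the probability that $\kappa(T_i)$ meets the top of tower $j$. By (3), $\rho_{ij}+\rho_{ji}\ge1$.

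For $j\ne i$, cell $j$ of $T_i$ holds a complete tower that is independent of the rest of $T_i$. Condition on the rest and apply Lemmas 1(b) and 6. The expected number of fields of $\kappa(T_i)$ in that cell is at least $\frac{\ell-1}2(\rho_{ij}-\frac18)$. Averaging over the hole, the row contributes at least
$$\frac1k\sum_{i\ne j}\frac{\ell-1}2\Big(\rho_{ij}-\frac18\Big)\ge\frac3{16}(k-1)(\ell-1).$$
Summing over the $p$ rows proves Theorem 2, and with it Theorem 1. ∎

## 4 The Number of Explanations

An institution may need to publish in advance every reason it will ever give. The relevant cost is then the number of distinct values of $\kappa$.

**Theorem 3 (Catalogue growth).** *Let $N$ be sufficiently large, and consider classifiers that have a catalogue of size at most $N$.*

*(a) Each has a ranked explainer with at most $(N+1)^{2+2\log N}$ explanations.*

*(b) For some, every ranked explainer uses $N^{\Omega(\log N)}$ explanations.*

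*(c) For some, every stable explainer uses $N^{\Omega(\log N/\sqrt{\log\log N})}$ explanations.*

*Proof.* (a) The deterministic procedure of Section 3 returns a union of at most $2+2\log N$ catalogue members.

For the lower bounds, form $A^{(M)}$ by replacing each field of $A$ with $M$ copies. A field counts as present if any of its copies is. A core lifts to a core by choosing one present copy of each of its fields. So the radii do not increase, and a catalogue member $f$ is replaced by $M^{|f|}$ members.

Suppose every stable explainer of $A$ uses an explanation of size at least $w$. Given a stable explainer of $A^{(M)}$, keep one uniformly random copy of each field. The restriction is a stable explainer of $A$, so some explanation of size at least $w$ always survives. Each one survives with probability at most $M^{-w}$. Hence there are at least $M^w$ explanations. The same argument applies to ranked explainers.

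(b) Let $A_0$ be parity on five fields. It is 5-restless, with $\mathcal U$ the family of all records. Put $A_{h+1}=\mathrm{Grid}_{2,2}(A_h)$. Lemma 3(b) takes $W$ to $4W-12$, so $A_h$ is $(4^h+4)$-restless.

Every record of $A_{h+1}$ has a core formed from cores in two of the four cells. So $A_h$ has a catalogue of $N_h$ members, each of size at most $5\cdot2^h$, where $N_0=32$ and $N_{h+1}\le6N_h^2$. Thus $6N_h\le192^{2^h}$.

The classifier $A_h^{(2)}$ therefore has a catalogue of size at most $2^{13\cdot2^h}$, while every ranked explainer uses at least $2^{4^h}$ explanations. Take the largest $h$ with $13\cdot2^h\le\log N$.

(c) Take the deterministic stable lower bound of Theorem 1 with $p=q=r$ and $n=\lceil c_0r^4\rceil$, and put $M=n$. The standard catalogue of $A^{(M)}$ has size at most $(n^2+1)^r$. Choose the largest $r$ for which this is at most $N$, so that $r\log r=\Theta(\log N)$. The logarithm of the number of explanations is then
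$$\Omega\big(r^2\log^{3/2}r\big)=\Omega\big(\log^2N/\sqrt{\log\log N}\big).\qquad∎$$

## 5 Bridge to Atlases and Rule Lists

In Li's representation, an *atlas* $(K,D)$ accepts $t$ if some anchor $f\in K$ has $f\subseteq t$ and no defeater from $D$ lies in $[f,t]$. The *canonical* atlas consists of the records whose verdict can be changed by deleting one field.

**Proposition 1.** *(a) The members of the canonical atlas, together with $\emptyset$, form a catalogue. Conversely, a catalogue of size $N$ gives an atlas with at most $N$ anchors and $N^2$ defeaters.*

*(b) The ranked explainers of $A$ are exactly the first-firing-rule maps of decision lists for $A$ that use no negative literals.*

*(c) If $A$ is monotone with radii $(p,q)$, it has a ranked explainer of size at most $p$. If $A$ has radii $(1,1)$, it has one of size at most 1.*

*Proof.* (a) Take an inclusion-maximal member $f\subseteq t$ of the stated family. A change of verdict in $[f,t]$ would give a larger member, so $f$ is a core.

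Conversely, put $K=\mathcal C_1$, and let $D$ consist of the rejected unions $f\cup f'$ with $f\in\mathcal C_1$ and $f'\in\mathcal C_0$. The catalogue core of an accepted record is undefeated. If $t$ is rejected with core $f'$, every anchor $f\subseteq t$ is defeated by $f\cup f'$.

(b) Label each entry $f$ of the list with $A(f)$. Conversely, if $f$ is the first rule to fire on $t$, it is the first to fire throughout $[f,t]$.

(c) For monotone $A$, list the minimal accepted records and then $\emptyset$. For radii $(1,1)$, start with $H_1=H$. While $\emptyset$ is not a core of $H_i$, list a core $\{h_i\}$ of $H_i$ and put $H_{i+1}=H_i\setminus\{h_i\}$. End the list with $\emptyset$. A record whose first entry is $\{h_i\}$ lies in $[\{h_i\},H_i]$. Every other record lies inside the last $H_i$. ∎

Thus the classifiers of Theorem 3 have atlases of size $O(N^2)$. Their stable explanations cannot be drawn from the atlas, or from any family polynomial in its size.

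## 6 Related Work

**Robust cores and certificates.** Li (2026) introduced robust cores and atlases and studied one record at a time. After complementing inputs, the smallest core size is the hitting set complexity of Knop et al. (2021). Our upper bounds adapt the halving arguments of Aho, Ullman and Yannakakis (1983) and Ehrenfeucht and Haussler (1989). Cai (2007) eliminates competing witnesses by random sampling. For two-sided certificates, the classical product bound on decision-tree depth has no logarithmic factor. Theorem 1 shows that the factor is necessary in its analogue for robust cores.

**Stable choice and compression.** Our stability condition is the outcast axiom of choice theory (see Brandt and Harrenstein 2011). It is also the stability condition for sample compression (Bousquet et al. 2020). Lemma 1(a) is the familiar link to non-clashing teaching (Kirkpatrick, Simon and Zilles 2019).

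Hanneke and Shaeiri (2026a) separate stable from unrestricted compression quadratically, including for randomized schemes. Hanneke and Shaeiri (2026b) report an exponential separation due to Wu. In those results the unrestricted size also grows. For *proper* stable compression an unbounded gap is known (Bousquet et al. 2020), and our step (3) adapts the pair-counting proof of it given by Hanneke and Shaeiri (2026b). All these schemes must reconstruct an entire hypothesis. Here only one bit must be preserved. This is what permits a logarithmic upper bound, and the tower construction matches it.

**Priority lists.** Decision lists without negative literals were studied by Guijarro, Lavín and Raghavan (2001). Zhou, Rong and Lin (2026) separate ordered from stable compression by $3k$ against $2k$, and report a quadratic separation due to Huang and Lu. They also use the first-entry argument of Lemma 3(a). Simon (2023) uses tournaments for a logarithmic separation between recursive and non-clashing teaching, an analogue of the gap for $S_d$. The iterated formula in Theorem 3(b) follows Jukna et al. (1999), who used such formulas against decision trees. Their monotone examples have short lists, which is why we need parity at the leaves and Lemma 3(b).

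## 7 Limitations

(i) For deterministic stable explainers, a factor $\sqrt{\log n}$ in size remains open, as does a factor $\sqrt{\log\log N}$ in the exponent of Theorem 3. (ii) The bound $O(pq\log|t|)$ holds in expectation for each fixed record. It does not cover a record chosen after seeing the list, as $S_d$ shows. (iii) Ranking has unbounded cost at radii $(1,2)$, but we prove this for stability only from $(1,4)$. (iv) Stability is relative to a final record: a field outside that record can still change the explanation. (v) The lower bounds are worst-case constructions, and we make no claim about trained models.

## 8 Conclusion

Small robust cores protect a verdict against disclosure, but protecting the stated reason costs more. The two radii multiply, and a logarithm of the record size appears even when both radii are constant. A random priority list attains this bound, and in the worst case no stable explainer improves on it by more than a constant factor. The main open question is whether deterministic stable explainers can always beat the $pq\log n$ bound that is optimal for lists.

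## Appendix A: Small flats (Lemma 4)

Identify $P$ with $\mathbb F_2^\nu$. A uniform $d$-frame is then a uniform $\nu\times(d+1)$ matrix $M$. Its flat is $F(M)=\{Mv:v_1=1\}$.

**Sampling.** We first prove the standard sampling property of subflats, in the form we need. Let $M^+$ be a uniform $(d+e)$-frame. Let $B$ be uniform among the $(d+e+1)\times(d+1)$ matrices of full column rank whose first row is $(1,0,\dots,0)$. For every such $B$, the frame $M^+B$ is uniform and $F(M^+B)\subseteq F(M^+)$.

Let $\varphi$ be a $\{0,1\}$-valued function on $d$-frames with mean $\theta$. Put $\psi(M^+)=\mathbb E_B\,\varphi(M^+B)$, which also has mean $\theta$. We claim that
$$\operatorname{Var}\psi\le2^{-e}\theta. \tag{4}$$

The column space of $B$ contains $2^d$ of the $2^{d+e}$ vectors with first coordinate 1. It contains $2^d-1$ of the $2^{d+e}-1$ nonzero vectors with first coordinate 0. Invertible matrices with first row $(1,0,\dots,0)$ act transitively on each class, and multiplying by them on the left preserves the law of $B$. So any fixed nonzero vector lies in the column space with probability at most $2^{-e}$.

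Expand $\varphi$ in the characters $\chi_S(M)=(-1)^{\operatorname{tr}(MS)}$, where $S$ ranges over $(d+1)\times\nu$ matrices. Since $\chi_S(M^+B)=\chi_{BS}(M^+)$,
$$\hat\psi(T)=\sum_S\hat\varphi(S)\,\pi(S,T),\qquad\text{where }\pi(S,T)=\Pr_B[BS=T].$$
For each $B$, at most one $S$ solves $BS=T$. A solution exists only if every column of $T$ lies in the column space of $B$. Hence $\sum_S\pi(S,T)\le2^{-e}$ for $T\ne0$. By Cauchy–Schwarz and Parseval,
$$\sum_{T\ne0}\hat\psi(T)^2\le2^{-e}\sum_S\hat\varphi(S)^2\sum_T\pi(S,T)=2^{-e}\theta,$$
which is (4).

**Preference.** For $d$-frames, write $M\succ M'$ if $\kappa(F(M)\cup F(M'))$ is contained in $F(M)$ but not in $F(M')$. The relations $M\succ M'$ and $M'\succ M$ cannot both hold.

Put $\theta(M)=\Pr_{M'}[M\not\succ M']$ and $\varepsilon=2^{-e/2}$. Let $\zeta$ be the probability of the set $Q=\{M:\theta(M)\le\varepsilon\}$. For independent uniform $M$ and $M'$, asymmetry gives
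$$\zeta^2/2\le\Pr[M,M'\in Q\text{ and }M\not\succ M']\le\zeta\varepsilon.$$
So $\zeta\le2\varepsilon$.

**Conclusion.** Write $F=F(M)$ and $F^+=F(M^+)$. Suppose $\kappa(F\cup F^+)$ is nonempty and disjoint from $F^+$. By stability, it equals $\kappa(F\cup F(M^+B))$ for every $B$. Hence $M\succ M^+B$ for every $B$.

Fix $M\notin Q$ and take $\varphi(M')=\mathbf 1[M\not\succ M']$. The event above forces $\psi(M^+)=0$. By (4) and Chebyshev's inequality, this has probability at most $2^{-e}/\theta(M)\le\varepsilon$. The total probability is therefore at most $\zeta+\varepsilon\le3\varepsilon$. ∎

## Appendix B: The law of a tower

Choose the $R$ frame vectors one at a time, in any fixed order. Suppose those chosen so far satisfy (T1) and (T2). Let $a$ of them have the type of the next vector, and let $b$ have the opposite type.

Condition (T2) imposes $b$ independent linear equations on the next vector, so it has $2^{3R-b}$ solutions. Condition (T1) excludes the solutions that lie in the span of the $a$ earlier vectors of its type. Those vectors are independent, so the excluded solutions correspond bijectively to the coefficient vectors in $\mathbb F_2^a$ that solve a certain linear system. Every entry of that system is an inner product prescribed by (T2).

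The number of admissible next vectors therefore does not depend on the earlier choices. It is at least $2^{3R-b}-2^a>0$, so towers exist.

Now put any subcollection of frames first in the order. Every admissible choice of that subcollection has the same number of completions. Its marginal distribution is thus uniform subject to (T1) and (T2) among its own vectors. ∎
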